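# Cycle Covers without Short Cycles: Merging in Pairs Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-$k$-DCC asks for a lightest way to cover a complete directed graph with edge weights one and two by disjoint cycles of length at least $k$. Bläser and Siebert proved that for every $k\ge 3$ it can be approximated within $4/3$ in time $O(n^{5/2})$, independently of $k$. We give a simpler algorithm and proof. The algorithm takes a largest system of disjoint paths and cycles made of weight one edges, merges as many cycles as possible in pairs, and links the pieces into a tour. One greedy counting argument gives the ratio, and the only outside tool is a maximum matching algorithm. With one additional step, the same argument gives the factor $2/3$ for directed path packing in the same time.

## 1 Introduction

A *cycle cover* of a directed graph is a collection of node-disjoint cycles that together contain all nodes. It is a *$k$-cycle cover* if none of its cycles has fewer than $k$ edges. An instance of Min-$k$-DCC is a complete loopless directed graph on $n\ge k$ nodes with edge weights one and two, and the task is to find a lightest $k$-cycle cover. For $k=n$ the solutions are tours, and we obtain the asymmetric travelling salesperson problem (ATSP) with distances one and two.

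In the related *path packing problem*, we are given a directed graph and look for node-disjoint paths with as many edges as possible.

### 1.1 Previous results

Bläser and Siebert [4] gave a factor $4/3$ algorithm for Min-$k$-DCC, $k\ge3$, with running time $O(n^{5/2})$. It builds on the method of Papadimitriou and Yannakakis [11]. Starting from an optimal cycle cover, it assigns outgoing edges to short cycles by a bipartite matching. The resulting partial function is decomposed into trees of height one, paths of length two, and isolated nodes. Each shape has its own patching rule and cost estimate, and a possible final merge needs a separate analysis. The journal version by Bläser and Manthey [3] gives the factor $2/3$ for the maximization problem with weights zero and one.

Paluch, Elbassioni, and van Zuylen [10] found a short proof of the factor $2/3$ for maximum ATSP with arbitrary nonnegative weights. They relax 3-cycle covers by allowing half-edges, solve the relaxation by weighted perfect matching in a gadget graph, and extract three path packings from the solution. For ATSP with distances one and two, Bläser [2] and Paluch [9] reach the factor $5/4$ by path colourings, combined with linear programming and half-edges, respectively. That factor is measured against optimal tours, and no tour can guarantee it against 3-cycle covers (see Section 4).

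The closest relative of our algorithm is due to Alipour, Farokhnejad, and Mömke [1]. For path packing in *undirected* graphs, they compute a matching, contract it, and compute a second matching. They bound the size of the second matching by contracting an optimal solution as well. Our proof follows this outline with directed cycles in place of matching edges.

### 1.2 Our results

We reprove the main theorem of [4] for all $3\le k\le n$, with the same ratio and running time, together with its corollaries on ATSP and path packing. The undirected results and the lower bounds of [4] are not treated here.

The simplification is that cycles need only be merged *two at a time*. The algorithm therefore has a single merging rule, and it looks neither at $k$ nor at the lengths of the cycles. The decomposition of a function, the patching of trees and triples, and the final merge of [4] all disappear. No gadgets, half-edges, or colourings take their place. From [4] we keep the observation that an optimal solution supplies edges which leave short cycles and end in distinct nodes.

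We use one result without proof: a maximum cardinality matching in a graph with $N$ vertices can be computed in time $O(N^{5/2})$ [8, 6]. A remark at the end of Section 2 shows that the bipartite case [7], which [4] also uses, is enough.

## 2 An approximation algorithm for directed cycle covers

Let $G$ be the input graph, with node set $V$ and weight function $w$, and let $n=|V|\ge k\ge3$. Edges of weight one are called *light*. A *partial cover* is a set of light edges of which at most one enters and at most one leaves each node. It partitions $V$ into cycles and paths, where an isolated node counts as a path. A partial cover with $h$ paths has $n-h$ edges. A *2-cycle* is a cycle of length two.

> **Input:** a complete loopless directed graph $G$ with weights one and two.
> **Output:** a tour $T$ of $G$.
>
> 1. Compute a partial cover $C$ with as many edges as possible.
> 2. Compute a maximum matching $M$ in the graph $H$ of the cycles of $C$.
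> 3. Turn each matched pair of cycles, and each unmatched cycle, into one path.
> 4. Link these paths and the paths of $C$ into a tour, in any order.

**Fig. 1.** The pairing algorithm.

**Computing a partial cover.** Take two copies $v^+,v^-$ of each node $v$, and join $u^+$ to $v^-$ whenever $(u,v)$ is light. The matchings of this bipartite graph are exactly the partial covers, so one matching computation yields $C$. Let $h$ be the number of paths and $r$ the number of cycles of $C$. Let $Z$ be the set of nodes on these cycles.

**Merging in pairs.** The vertices of the undirected graph $H$ are the cycles of $C$. Two distinct cycles are adjacent if a light edge $(u,v)$ leads from one to the other. To merge them, delete the cycle edge leaving $u$ and the cycle edge entering $v$, and add $(u,v)$. This gives one light path through the nodes of both cycles. An unmatched cycle is opened by deleting any one edge.

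After step 3, the nodes are thus partitioned into $h+r-|M|$ light paths. Step 4 adds one edge per path, and only these edges can have weight two. Hence
$$w(T)\le n+h+(r-|M|). \tag{1}$$

**Analysis.** It remains to show that $M$ is large.

**Lemma 1.** *Let $S$ be a partial cover without 2-cycles. Let $d$ be the number of nodes in $Z$ from which no edge of $S$ leads to a node in $Z$. Then*
$$3(r-|M|)\le |Z|+d .$$

*Proof.* Let $t$ be the number of 2-cycles of $C$. In at least $t-d$ of them, both nodes have an $S$-successor in $Z$. Since $S$ has no 2-cycle, one of the two successors lies on another cycle of $C$. For each such 2-cycle, choose one edge of $S$ that leads to another cycle. Call the set of chosen edges $F$, so that $|F|\ge t-d$.

Regard $F$ as a loopless directed multigraph whose vertices are the cycles of $C$. Every outdegree is at most one. At most $|c|$ edges enter a cycle $c$, because the edges of $S$ end in distinct nodes, and an edge leaves $c$ only if $|c|=2$. So the total degree of $c$ is at most $3+e(c)$, where $e(c)=\max\{0,|c|-3\}$.

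While edges remain, pick one as described below, and delete all edges incident with either of its two ends. Degrees refer to the remaining edges.

- If some vertex has degree one, pick its edge. All deleted edges are incident with the other end $c$, so there are at most $3+e(c)$ of them.
- Otherwise pick any edge. Since outdegrees are at most one, the non-isolated vertices have average degree at most two. Hence they all have degree exactly two, and at most three edges are deleted.

The picked edges form a matching of $H$. So there are at most $|M|$ rounds, and no cycle $c$ is an end of two picked edges. Therefore
$$t-d\;\le\;|F|\;\le\;3|M|+\sum_c e(c)\;=\;3|M|+|Z|-3r+t .$$
Cancelling $t$ proves the lemma. ∎

**Theorem 1.** *For all $3\le k\le n$, the algorithm of Fig. 1 approximates Min-$k$-DCC within a factor of $4/3$. It takes time $O(n^{5/2})$, independently of $k$.*

*Proof.* The tour $T$ is a $k$-cycle cover. Let $C_{\rm opt}$ be an optimal $k$-cycle cover, of weight $n+\ell$, and let $S$ consist of its $n-\ell$ light edges. Then $S$ is a partial cover without 2-cycles, and $|C|\ge|S|$ gives $h\le\ell$.

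If a node is counted by $d$, then the edge of $C_{\rm opt}$ leaving it has weight two or ends outside $Z$. Hence $d\le \ell+(n-|Z|)$. By (1) and Lemma 1,
$$w(T)\;\le\; n+\ell+\tfrac13(|Z|+d)\;\le\;\tfrac43(n+\ell).$$

The algorithm computes two maximum matchings in graphs with at most $2n$ vertices. All other work, including the construction of $H$, takes time $O(n^2)$. ∎

Taking $k=n$ gives the following.

**Corollary 1.** *For ATSP with distances one and two, a tour within $4/3$ of the optimum can be found in time $O(n^{5/2})$.* ∎

*Remark.* Non-bipartite matching can be avoided. The greedy procedure in Lemma 1 works for any set $F$ of light edges that leave distinct 2-cycles of $C$ and end in distinct nodes of other cycles. As in [4], a largest such set is obtained from a maximum matching in a bipartite graph, with the 2-cycles on one side and $Z$ on the other. By the first paragraph of the proof, it has at least $t-d$ edges for every choice of $S$. Running the greedy procedure on it takes time $O(n^2)$ and produces a matching $M$ of $H$ that satisfies Lemma 1. This is all that our proofs require of step 2.

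## 3 An approximation algorithm for directed path packing

For the maximization problems we need a sharper estimate of $d$. This section is not needed for Theorem 1.

**Absorbing cycles.** Between steps 1 and 2 we insert a known normalization, used for instance by Chen et al. [5]. If a light edge $(u,v)$ leads from the last node of a path of $C$ to a cycle, it replaces the cycle edge entering $v$. If it leads from a cycle to the first node of a path, it replaces the cycle edge leaving $u$. In both cases the path absorbs the cycle and $|C|$ is unchanged.

We treat the path ends one after another and extend each as long as possible. Since no new cycles arise, a finished end stays finished. Each search for an edge takes time $O(n)$ and either absorbs a cycle or finishes an end. The total time is therefore $O(n^2)$. From now on, $C$, $Z$, and $r$ refer to the resulting partial cover.

**Theorem 2.** *With the absorption step, let $P$ be the edge set of all paths present after step 3. Then $|P|\ge\frac23|S|$ for every partial cover $S$ without 2-cycles.*

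*Proof.* Let $(u,v)$ be a light edge with at least one end outside $Z$. We claim that it has the same tail or the same head as some edge on a path of $C$. If not, then $u$ is in $Z$ or is the last node of a path, and $v$ is in $Z$ or is the first node of a path. If neither is in $Z$, we could add $(u,v)$ to $C$. If exactly one is, we could absorb a cycle. Both are impossible, which proves the claim.

The paths of $C$ have $|C|-|Z|$ edges. By the claim, at most $2(|C|-|Z|)$ edges of $S$ have an end outside $Z$. Exactly $|Z|-d$ edges of $S$ have both ends in $Z$. Adding these counts gives $|Z|+d\le 2|C|-|S|$. Since $|P|=|C|-r+|M|$, Lemma 1 yields
$$3|P|\;\ge\;3|C|-(|Z|+d)\;\ge\;|C|+|S|\;\ge\;2|S|. \qquad ∎$$

**Corollary 2** (cf. [4, 3]). *The following problems can be approximated within $2/3$ in time $O(n^{5/2})$:*

1. *path packing in directed graphs;*
2. *finding a heaviest $k$-cycle cover in a complete loopless directed graph with weights zero and one, for $3\le k\le n$.*

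*Proof.* For the first problem, let the light edges be the edges of the given graph, and output $P$. For the second, let them be the edges of weight one, and output $T$, which contains $P$. In both cases the light edges of an optimal solution form a partial cover without 2-cycles, so Theorem 2 applies. ∎

## 4 Conclusions and open problems

With weights one and two, a single round of pairwise merging yields a tour within $4/3$ of the lightest 3-cycle cover. In this form the bound is best possible. If the light edges form $n/3\ge2$ disjoint triangles, there is a 3-cycle cover of weight $n$, while every tour must leave each triangle on an edge of weight two. A better ratio for Min-3-DCC therefore requires outputs with several cycles. For ATSP with distances one and two, we leave open whether the factor $5/4$ of [2, 9] has a comparably short proof.
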